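# Submodularity, curvature and incentives: the optimal mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ players have monotone submodular valuations of total curvature at most $c$ on $m$ items, given by value oracles. We consider truthful mechanisms for maximizing social welfare.

Without incentives, a factor arbitrarily close to $1-c/e$ is achievable. With incentives, the optimum is achievable for $c=0$, while for $c=1$ every truthful-in-expectation mechanism with polynomially many queries loses a polynomial factor.

We determine the answer for every fixed $c\in(0,1)$. The optimal approximation factor of a truthful-in-expectation mechanism with polynomially many value queries is
$$\Theta\left(\left(\frac{\log\log n}{\log n}\right)^{\log_2\frac1{1-c}}\right).$$
The mechanism is exactly truthful. It uses a correlated, heavy-tailed rounding scheme whose expected welfare is concave. Improving on it by more than a constant factor requires exponentially many queries.

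## § 1. Introduction

We study the Submodular Welfare Problem,
$$\max\Big\{\sum_{i=1}^n v_i(S_i)\ :\ S_1,\dots,S_n\subseteq X\text{ disjoint}\Big\},$$
where $X$ is a set of $m$ items and the monotone submodular valuation $v_i$ is private to player $i$. A *mechanism* accesses the reported valuations through value queries, and returns an allocation and payments. We call it *truthful* if it is truthful in expectation: an honest report maximizes each player's expected value minus payment, whatever the others report.

**Curvature.** A valuation has total curvature at most $c$ if no marginal value of an item is below $1-c$ times its value as a singleton. Conforti and Cornuéjols [3] introduced this parameter to analyze the greedy algorithm. Vondrák [19] proved that the continuous greedy algorithm of [18] achieves $\frac1c(1-e^{-c})$ over any matroid, and that this is optimal for the weaker notion of curvature with respect to the optimum. He concluded that the factor $1-1/e$ for welfare is tight only when the players can be saturated. For total curvature, Sviridenko, Vondrák and Ward [17] improved the factor to $1-c/e-\epsilon$. These guarantees all tend to $1$ as $c\to0$, and they all assume honest players.

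**Truthful mechanisms.** For $c=0$ the valuations are additive, and separate second-price auctions are truthful and optimal. For general submodular valuations, an $\Omega(m^{-1/2})$-approximation is achievable with value queries [6], and this is essentially optimal for universally truthful mechanisms [4].

Dughmi, Roughgarden and Yan [9] obtained a truthful $(1-1/e)$-approximation for sums of matroid rank functions, using a stronger oracle. An approximately truthful version works with value queries [8]. Dughmi and Vondrák [10] showed that for all submodular valuations, a loss of $m^{\Omega(1)}$ is unavoidable. Much better mechanisms exist if demand queries are allowed; see for example [2].

The hard valuations of [10] have curvature $1$. It is therefore natural to ask whether saturation is also the source of the difficulty for mechanisms. This is a question about the robustness of welfare guarantees, in the spirit of [15]. We know of no published value-query mechanism with subpolynomial loss for any fixed $c>0$, and of no result excluding a constant factor for any $c<1$.

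**Our results.** Fix $c\in(0,1)$ and put
$$\gamma=\log_2\frac1{1-c},\qquad \rho(n)=\Big(\frac{\ln\ln n}{\ln n}\Big)^{\gamma}.$$
We give a truthful $\Omega(\rho(n))$-approximation for valuations of total curvature at most $c$, using polynomially many value queries in expectation (Theorem 3.6). Thus any curvature bound below $1$ reduces the loss from polynomial to polylogarithmic.

We also prove that for $m\ge n^4$, every truthful mechanism with at most $\exp(m^{1/4})$ queries has approximation factor $O(\rho(n))$ (Theorem 4.1). Thus any positive curvature rules out a constant factor. This holds even if marginal values vary by only one percent, in which case giving each item to the player with the highest singleton value is a $0.99$-approximation.

The two bounds agree up to a factor depending only on $c$. For example, at $c=1/2$ the optimal factor is $\Theta(\log\log n/\log n)$. We use total curvature because truthfulness compares different reports, so the restriction must apply to each player separately.

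**Techniques.** The mechanism follows the convex rounding approach of [9]: one optimizes the expected welfare of a fixed rounding scheme. Our scheme gives each player a heavy-tailed random scale, shared by all items. The interactions between items can then be charged to the total decrease of the marginal values along this scale, which curvature bounds. To obtain exact truthfulness we sample from a soft maximum, as in [12], using Bernoulli factories, as in [7].

The lower bound hides a partition by symmetry, as in [14, 19, 20], and repeats this over many scales, as in [10]. Our new step is to move the items along a random walk with small increments. This keeps the curvature at most $c$ throughout and gives the exact exponent. In both proofs, $\gamma$ arises from comparing two logarithmic scales $\ell$ and $2\ell$.

## § 2. Preliminaries

**Valuations.** We write $v(j)=v(\{j\})$ and $v_S(j)=v(S\cup\{j\})-v(S)$. Let $\mathcal V_c$ be the class of monotone submodular functions with $v(\emptyset)=0$ and $v_S(j)\ge(1-c)v(j)$ for all $j\notin S$. This class is closed under sums and nonnegative scaling. Its members satisfy
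$$(1-c)\sum_{j\in S}v(j)\le v(S)\le\sum_{j\in S}v(j).\tag{2.1}$$

**The multilinear extension.** For $z\in[0,1]^X$, let $F(z)=\mathbf E[v(R)]$, where $R$ contains each $j$ independently with probability $z_j$. For $v\in\mathcal V_c$,
$$(1-c)v(j)\le\frac{\partial F}{\partial z_j}\le v(j),\qquad \frac{\partial^2F}{\partial z_j\partial z_k}\le0 .$$

**Mechanisms.** True and reported valuations lie in $\mathcal V_c$, and expected payments are finite. An allocation rule is *maximal in distributional range* [5] if it samples from a distribution that maximizes expected welfare within a fixed family of distributions.

VCG payments make such a rule truthful. If $S$ is the allocation, player $i$ pays $\sum_{k\ne i}(v_k(S'_k)-v_k(S_k))$, where $S'$ comes from a second run with $v_i$ replaced by $0$. Payments and utilities are then nonnegative in expectation.

**Random walks.** We use two standard results.

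- *Isoperimetry* [1, 13]. Let $f$ be continuous and log-concave on a convex body of diameter at most $D$. If a polyhedral surface $\Sigma$ divides the body into parts $C_1,C_2$, then $\int_\Sigma f\ge\frac1D\min\{\int_{C_1}f,\int_{C_2}f\}$.
- *Mixing* [16]. After $s$ steps, a lazy reversible Markov chain with conductance $\Phi$ is within total variation distance $\pi_{\min}^{-1}(1-\Phi^2/2)^s$ of its stationary distribution $\pi$.

**Conventions.** Implied constants depend only on $c$. We assume that $n$ is large in terms of $c$. For the mechanism this loses nothing, since we can add players with valuation $0$. Running times count elementary operations on real numbers at unit cost.

## § 3. The heavy-tailed rounding mechanism

Set
$$L=\ln n,\qquad \beta=L^{-\gamma/2},\qquad \sigma=c_0L^{-\gamma/2},\qquad \epsilon=L^{-2\gamma-5},$$
where $c_0>0$ is a small constant chosen below. The fractional solutions form the polytope
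$$P=\Big\{x\in\mathbb R^{n\times m}:\ x_{ij}\ge\frac{\beta}{2n}\ \ \forall i,j,\quad \sum_i x_{ij}\le\beta\ \ \forall j\Big\}.$$
For a number $x\in[\frac\beta{2n},\beta]$ and $\omega\in J=[n^{-4},1]$, define
$$t=x\Big(1-\frac1{\sqrt{\ln(1/x)}}\Big),\qquad a=\frac t\omega\Big(\ln\frac1{t\omega}\Big)^{\gamma-1},\qquad q(x,\omega)=\frac a{1+a}.$$
Finally, define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(s)=\max\{0,2-4|s-1|\}$. Then $\psi=0$ on $[0,\frac12]$, $0\le\psi'\le1$, and $\psi(s)\ge s-1$.

*Algorithm* **Round**$(x)$, for $x\in P$:

1. For each player $i$, draw $\omega_i$ independently and uniformly from $J$.
2. Let $p_{ij}=\sigma q(x_{ij},\omega_i)$, $\ s_j=\sum_i p_{ij}$, $\ Q_j=\epsilon\sum_i x_{ij}\ln(n^2x_{ij})$, and
$$z_{ij}=p_{ij}\,e^{-\psi(s_j)-Q_j}.$$
3. Independently for each item $j$, give it to player $i$ with probability $z_{ij}$, and to nobody with the remaining probability.

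We have $0\le Q_j\le2\epsilon L\le\ln2$, so $\sum_iz_{ij}\le s_je^{1-s_j}\le1$. The term $\psi$ resolves the rare conflicts between players. The term $Q_j$ supplies a little extra concavity, which pays for the effect of $\psi$.

Let $W(x)$ be the expected welfare of **Round**$(x)$. Our main task is to prove that $W$ is concave.

**One item.** A dot denotes differentiation in $\omega$, and integrals are over $J$. Put
$$\ell=\ln\frac1t,\qquad \lambda=\ln\frac1{t\omega},\qquad \vartheta=\frac{\gamma-1}{\lambda}.$$
Then $\frac\gamma2\ln L\le\ell\le2L$ and $\ell\le\lambda\le6L$. In particular $\ell$ is large and $|\vartheta|\le\frac12$. Direct computation gives $a=e^{\lambda-2\ell}\lambda^{\gamma-1}$, $\ d\lambda=-d\omega/\omega$, and
$$a_t=\frac at(1-\vartheta),\qquad \dot a=-\frac a\omega(1+\vartheta),\qquad a_{tt}=\frac a{t^2}\big(-\vartheta+O(\lambda^{-2})\big).\tag{3.1}$$
As a function of $x$, the parameter $t$ satisfies
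$$\frac x2\le t\le x,\qquad \frac12\le t_x\le1,\qquad -\frac1x\le t_{xx}\le-\frac{\ell^{-3/2}}{2x}.\tag{3.2}$$

**Lemma 3.1.** *Uniformly in $x$ and $\omega$:*

1. *$\dot q<0$, $\ 0<q_x=O(q/x)$, and $|q_{xx}|=O(q/x^2)$.*
2. *$q^2/|\dot q|=O(xL^\gamma)$ and $\int q\,d\omega=O(xL^\gamma)$.*
3. *$\int q\,d\omega=\Omega(x\ell^\gamma)$ and $\int q_x\,d\omega=\Omega(\ell^\gamma)$.*

*Proof.* The first two derivatives of $a/(1+a)$ in $a$ are $O(q/a)$ and $O(q/a^2)$. Together with (3.1) and (3.2), this gives part 1.

For part 2, we have $q^2/|\dot q|=a^2/|\dot a|\le2t\lambda^{\gamma-1}$. Also $\int q\,d\omega\le\int a\,d\omega\le t\int_0^{6L}\lambda^{\gamma-1}d\lambda$.

For part 3, restrict to $\ell\le\lambda\le3\ell/2$. There $a\le1$, so $q\ge a/2$ and $q_x=\Omega(a/t)$. The integral of $a$ over this range is $\Omega(t\ell^\gamma)$. $\square$

The next lemma is where the value of $\gamma$ is used.

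**Lemma 3.2.** *For every nondecreasing $C^1$ function $D:J\to[1-c,1]$,*
$$\int\Big(Dq_{xx}+\dot D\,\frac{q_x^2}{|\dot q|}\Big)d\omega\le-\frac1{xL^2}.$$

*Proof.* Let $u=(1+a)^{-2}$, which increases with $\omega$, and let $b=a_t^2/|\dot a|$. The chain rule gives
$$q_{xx}=t_x^2(ua_{tt}-b\dot u)+\frac{t_{xx}}{t_x}q_x,\qquad \frac{q_x^2}{|\dot q|}=t_x^2\,ub.$$
Hence the integral in the lemma equals
$$t_x^2\,I+\frac{t_{xx}}{t_x}\int Dq_x\,d\omega,\qquad\text{where}\quad I=\int\big(Dua_{tt}-Db\dot u+\dot Dub\big)d\omega.\tag{3.3}$$

Let $G=\lambda^{\gamma-1}$. By (3.1),
$$tb=G+O(\lambda^{\gamma-2}),\qquad ta_{tt}=\dot G+O(\lambda^{\gamma-3}/\omega).$$
Therefore
$$tI=\big[GDu\big]_{n^{-4}}^{1}-2\int GD\dot u\,d\omega+E,$$
where
$$|E|=O\Big(\int\Big(\frac{\lambda^{\gamma-3}u}{\omega}+\lambda^{\gamma-2}(\dot u+u\dot D)\Big)d\omega\Big).$$

We first bound $E$. The range $\lambda\le3\ell$ contributes $O(\ell^{\gamma-2})$, because $u$, $\int\dot u$ and $\int\dot D$ are all at most $1$. For $\lambda>3\ell$ we have $a\ge e^{\lambda/4}$, so $u\le e^{-\lambda/2}$. Since $\dot u\le4u/\omega$, this range contributes $O(e^{-\ell})$. Thus $E=O(\ell^{\gamma-2})$.

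The boundary term is at most the value of $G$ at $\omega=1$, which is $\ell^{\gamma-1}$.

For the remaining integral, keep only the window $|\lambda-2\ell|\le\ell^{1/3}$. It corresponds to a subinterval of $J$, since $t\ge n^{-2}$. At one end of the window $a\le1/\ell$, and at the other $a\ge\ell$. So $u$ changes by $1-O(1/\ell)$ across it, while $G=(2\ell)^{\gamma-1}(1+O(\ell^{-2/3}))$ and $D\ge1-c$. Altogether,
$$tI\le\ell^{\gamma-1}\big(1-2^\gamma(1-c)+O(\ell^{-2/3})\big)=O(\ell^{\gamma-5/3}),$$
because $2^\gamma(1-c)=1$.

The first term of (3.3) is therefore at most $O(\ell^{\gamma-5/3}/x)$. By (3.2) and Lemma 3.1, the second term is $-\Omega(\ell^{\gamma-3/2}/x)$. The second term dominates, and the claim follows from $\ell\le2L$. $\square$

**Concavity.** By Lemma 3.1, $\mathbf E[s_j]=O(\sigma\beta L^\gamma)=O(c_0)$. We fix $c_0$ so that $\mathbf E[s_j]\le1/100$. For fixed $j$, the variables $p_{kj}$ are independent and lie in $[0,\sigma]$, so $\mathbf E[e^{s_j/\sigma}]\le e^{2\mathbf E[s_j]/\sigma}$. Hence
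$$\Pr[s_j\ge1/5]\le\zeta:=e^{-1/(6\sigma)}.\tag{3.4}$$
Note that $\zeta$ decays faster than any power of $1/L$.

**Lemma 3.3.** *If all valuations lie in $\mathcal V_c$, then $W$ is concave on $P$.*

*Proof.* We show that the expected value of each player $i$ is concave. This value is $\mathbf E[F(z)]$, where $F$ is the multilinear extension of $v_i$ and $z=(z_{ij})_{j\in X}$. Fix a direction $h\in\mathbb R^{n\times m}$. Primes on functions of $x$ denote derivatives in this direction, and dots denote derivatives in $\omega_i$.

*Reduction to one item.* Let $D_j=\partial_jF(z)$ and $H_{jk}=-\partial_j\partial_kF(z)\ge0$. We have
$$\dot z_j=\dot p_{ij}\,e^{-\psi(s_j)-Q_j}\big(1-p_{ij}\psi'(s_j)\big)<0.$$
Consequently $\dot D_j=\sum_kH_{jk}|\dot z_k|\ge0$. From
$$2|z_j'z_k'|\le(z_j')^2\frac{|\dot z_k|}{|\dot z_j|}+(z_k')^2\frac{|\dot z_j|}{|\dot z_k|}$$
and the symmetry of $H$, we obtain
$$F(z)''=\sum_jD_jz_j''-\sum_{j,k}H_{jk}z_j'z_k'\le\sum_j\Big(D_jz_j''+\dot D_j\frac{(z_j')^2}{|\dot z_j|}\Big).$$

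Fix an item $j$ and drop it from the notation. From now on, subscripts $i,k$ refer to players. If $v_i(j)=0$, the term of $j$ vanishes. Otherwise we scale so that $v_i(j)=1$. Given $(\omega_k)_{k\ne i}$, the function $D$ then satisfies the assumptions of Lemma 3.2. It suffices to prove $\mathbf E[T]\le0$, where
$$T=\int\Big(Dz''+\dot D\frac{(z')^2}{|\dot z|}\Big)d\omega_i.$$

Put $\eta_k=h_k/x_k$ and $N=\sum_kx_k\eta_k^2$. Then $Q''=\epsilon N$, and by Cauchy–Schwarz, $|Q'|\le3\epsilon L\sqrt N$. With $q=q(x_i,\omega_i)$, Lemma 3.1 gives
$$\int Dq\,d\omega_i\ge x_i,\qquad \int\Big(Dq+\dot D\frac{q^2}{|\dot q|}\Big)d\omega_i=O(x_iL^\gamma).\tag{3.5}$$
Let $\mathcal B$ be the event $\sum_{k\ne i}p_k>1/4$. It does not depend on $\omega_i$.

*Outside $\mathcal B$.* Here $s<1/2$ for every $\omega_i$, so $z=\sigma e^{-Q}q$. Thus
$$z'=\sigma e^{-Q}(q_xh_i-qQ'),\qquad z''=\sigma e^{-Q}\big(q_{xx}h_i^2-2q_xh_iQ'+q(Q')^2-qQ''\big).$$
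By Lemma 3.2, (3.5) and $|q_xh_i|=O(q|\eta_i|)$,
$$\frac{e^QT}{\sigma x_i}\le-\frac{\eta_i^2}{L^2}-\epsilon N+O\big(L^\gamma(|\eta_iQ'|+(Q')^2)\big).$$
The last term is at most $\frac{\eta_i^2}{2L^2}+O(L^{2\gamma+2}(Q')^2)$, and $L^{2\gamma+2}(Q')^2\le9\epsilon N/L$. Hence
$$T\le-\frac\epsilon4\,\sigma x_i(\eta_i^2+N).\tag{3.6}$$

*On $\mathcal B$.* A crude bound suffices. Let $R=\psi(s)+Q$ and
$$B=\eta_i^2+N+\sum_{k\ne i}p_k\eta_k^2,$$
which does not depend on $\omega_i$. Lemma 3.1 and Cauchy–Schwarz give $(s')^2=O(sB)$ and $|s''|=O(B)$. So $(R')^2+|R''|=O((1+s)B)$.

Now $z=p_ie^{-R}$, $\ |\dot z|\ge\frac12|\dot p_i|e^{-R}$, and $(1+s)e^{-R}\le2$. It follows that $|z''|=O(p_iB)$ and $(z')^2/|\dot z|=O(Bp_i^2/|\dot p_i|)$. By (3.5),
$$T\le O(\sigma x_iL^\gamma B).$$

For each $k\ne i$, the event $\mathcal B$ implies that the players other than $i$ and $k$ contribute at least $1/5$ to $s$. The latter event is independent of $p_k$. By (3.4) and Lemma 3.1,
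$$\mathbf E[B\mathbf 1_{\mathcal B}]\le\zeta\Big(\eta_i^2+N+\sum_k\mathbf E[p_k]\eta_k^2\Big)=O\big(\zeta L^\gamma(\eta_i^2+N)\big).$$
Combining this with (3.6) and $\Pr[\mathcal B]\le\frac12$, we get
$$\mathbf E[T]\le\sigma x_i(\eta_i^2+N)\Big(-\frac\epsilon8+O(\zeta L^{2\gamma})\Big)\le0.\qquad\square$$

Let $M=\sum_j\max_iv_i(j)$. By (2.1), no allocation has welfare above $M$. If $M=0$, every outcome is optimal, so we assume $M>0$.

**Lemma 3.4.** *We have $\max_PW=\Omega(\rho(n))M$. Moreover, $W\ge M/n^2$ and $|\partial W/\partial x_{kj}|\le n^2M$ throughout $P$.*

*Proof.* Outside $\mathcal B$ we have $z_{ij}\ge p_{ij}/2$. So Lemma 3.1 gives
$$\mathbf E[z_{ij}]=\Omega\big(\sigma x_{ij}\ln^\gamma(1/x_{ij})\big).$$
By (2.1), $W\ge(1-c)\sum_{i,j}v_i(j)\mathbf E[z_{ij}]$. This is always $\Omega(\sigma\beta M/n)$, which exceeds $M/n^2$.

For each $j$, set $x_{ij}=\beta/2$ for one player maximizing $v_i(j)$, and $x_{ij}=\frac\beta{2n}$ for the others. At this point $W=\Omega(\sigma\beta\ln^\gamma L)M=\Omega(\rho(n))M$.

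Finally, $\sum_i|\partial z_{ij}/\partial x_{kj}|=O(\sigma/x_{kj}+\epsilon L)=O(n)$, which gives the last bound. $\square$

**The range.** Value queries only give estimates of $W$, and maximizing an estimate need not be truthful. We therefore choose a range whose optimal distribution can be sampled directly.

Let $d=nm$. For $y\in[0,1]^{n\times m}$, sort each column as $y_{(1)j}\le\dots\le y_{(n)j}$, put $y_{(0)j}=0$, and define
$$x_{ij}(y)=\frac\beta{2n}+\frac\beta2\big(y_{(i)j}-y_{(i-1)j}\big),\qquad w(y)=\frac{W(x(y))}M .$$
The map $y\mapsto x(y)$ is onto $P$. It is affine on the convex set $\Delta$ of points with sorted columns, so $w$ is concave on $\Delta$. By Lemma 3.4, $n^{-2}\le w\le1$ and $\ln w$ is $n^4$-Lipschitz in the $\ell_1$ norm.

Divide the cube into cells of side $d^{-7}$. Let $\Gamma$ be the set of their centers, and let $\langle\cdot\rangle$ denote the average over $\Gamma$. Put $\kappa=d^2$, so that $\kappa\ge\ln|\Gamma|$.

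Our range has one distribution for each $g:\Gamma\to\mathbb R_+$ with $\langle g^{1+1/\kappa}\rangle\le1$. This distribution runs **Round**$(x(y))$ with probability $g(y)/(2|\Gamma|)$ for each $y\in\Gamma$, and otherwise allocates nothing. The range does not depend on the valuations.

By Hölder's inequality, expected welfare is maximized by
$$g^*=w^\kappa/\langle w^{\kappa+1}\rangle^{\kappa/(\kappa+1)}.$$
Let $\mathcal D$ be the corresponding distribution over allocations. Its expected welfare is
$$\frac M2\langle w^{\kappa+1}\rangle^{1/(\kappa+1)}\ge\frac M{2e}\max_\Gamma w=\Omega(\rho(n))M.\tag{3.7}$$

**Lemma 3.5.** *For every $K$, one can sample from $\mathcal D$ within total variation distance $2^{-K}$, in time $\mathrm{poly}(n,m,K)$, using value queries.*

*Proof.* Below, *negligible* means at most $2^{-K'}$ at cost $\mathrm{poly}(n,m,K')$, for any desired $K'$. The subroutines are nested to constant depth and called polynomially often, so negligible errors suffice.

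We can toss a coin of bias exactly $w(y)$: run **Round**$(x(y))$, and report heads with probability equal to the resulting welfare divided by $M$.

*A tool.* Suppose we have polynomially many coins with unknown biases $b_r\ge n^{-2}$. Suppose also that $\xi=\alpha+\sum_r\alpha_r\ln b_r$ lies in $[\frac12,2]$, where the coefficients are known and polynomially bounded. We claim that we can toss a coin of bias $e^{-\xi}$ with negligible error.

If $Z$ counts the tails before the first head of a coin of bias $b$, then
$$\mathbf E\Big[\sum_{k=1}^Z\frac1k\Big]=\sum_{k\ge1}\frac{(1-b)^k}k=-\ln b.$$
Truncating $Z$ at a polynomial gives a polynomially bounded estimator of $\xi$ with negligible bias. Average polynomially many copies and clip the result to $[0,3]$. By Hoeffding's inequality, the bias remains negligible. This yields a coin of bias $\xi/3$, up to negligible error. Toss it a Poisson number of times with mean $3$, again truncated. All tosses are tails with probability $e^{-\xi}$, up to negligible error.

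*Sampling from $\pi_r\propto w^r$ on $\Gamma$, for $0\le r\le\kappa$.* From $y$, stay put with probability $1/2$. Otherwise propose one of the $2d$ grid neighbors $y'$ uniformly. If $y'\in\Gamma$, accept it with probability
$$\exp\Big(-1+\frac r2\ln\frac{w(y')}{w(y)}\Big).$$
The exponent lies in $[-\frac32,-\frac12]$, so the tool applies. The chain is reversible with respect to $\pi_r$.

Only the orbit of $y$ under permutations within columns matters, and the chain projects to a chain on orbits. To bound the conductance of the projected chain, let $A\subset\Gamma$ be a union of orbits. Apply isoperimetry to $w^r$ on $\Delta$, divided along the boundary of the union of the cells of $A$. The permuted copies of $\Delta$ tile the cube, so the same inequality holds on the whole cube.

On each cell, $w^r$ is within a factor $e^{1/2}$ of its value at the center. Summing over grid edges, we get
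$$\sum_{y\in A,\ y'\in\Gamma\setminus A,\ y\sim y'}\pi_r(y)=\Omega(d^{-15/2})\min\{\pi_r(A),1-\pi_r(A)\}.$$
So the conductance is $\Omega(d^{-17/2})$. Since $\pi_r(y)\ge n^{-2\kappa}/|\Gamma|$, polynomially many steps give the correct orbit distribution with negligible error.

*The total mass.* To sample from $\mathcal D$, we toss a coin of bias $\langle g^*\rangle/2$. On heads, we draw $y$ from $\pi_\kappa$ and run **Round**$(x(y))$.

Let $b_r=\mathbf E_{\pi_r}[w]=\langle w^{r+1}\rangle/\langle w^r\rangle$. The previous step gives a coin of bias $b_r$, up to negligible error. Moreover,
$$\langle g^*\rangle=\frac{\langle w^{\kappa+1}\rangle^{1/(\kappa+1)}}{b_\kappa}=\frac1{b_\kappa}\prod_{r=0}^\kappa b_r^{1/(\kappa+1)}.$$
This quantity is at most $1$ by Jensen's inequality, and at least $1/e$ by (3.7). So the tool applies with $\xi=\ln2-\ln\langle g^*\rangle$. $\square$

**Theorem 3.6.** *For every fixed $c\in(0,1)$, there is a truthful mechanism for $\mathcal V_c$ with expected welfare $\Omega(\rho(n))\,OPT$. It makes $\mathrm{poly}(n,m)$ value queries in expectation. It runs in polynomial time except with probability at most $2^{-m}$.*

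*Proof.* We remove the sampling error by a rare exhaustive step, a known device for exact sampling (see [11]). Let $\delta=2^{-m-n}$, and let $\mathcal U$ be the uniform distribution on the $(n+1)^m$ allocations. Let $\tilde{\mathcal D}$ be the output distribution of Lemma 3.5, with error at most $\delta(n+1)^{-m}$.

With probability $1-\delta$, sample from $\tilde{\mathcal D}$. Otherwise query all $n2^m$ values. These determine both $\mathcal D$ and $\tilde{\mathcal D}$, and we sample from
$$\mathcal U+\frac{1-\delta}\delta(\mathcal D-\tilde{\mathcal D}).$$
By the choice of the error, this is a probability distribution.

The allocation has distribution exactly $(1-\delta)\mathcal D+\delta\,\mathcal U$. So the rule is maximal in distributional range, and VCG payments make it truthful. The payments require $n$ further runs, each with polynomially many queries in expectation. The probability that any run takes the exhaustive step is at most $(n+1)\delta\le2^{-m}$. The welfare bound follows from (3.7) and $M\ge OPT$. $\square$

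## § 4. Proof of optimality

We now show that the factor in Theorem 3.6 is optimal up to a constant. The notation of this section is independent of § 3.

**Theorem 4.1.** *Fix $c\in(0,1)$ and let $m\ge n^4$. Consider a truthful mechanism for $\mathcal V_c$ that makes at most $\exp(m^{1/4})$ value queries in expectation on every input. Then there is a profile of additive valuations on which its expected welfare is $O(\rho(n))\,OPT$.*

The proof compares the utilities of one player. We show that having value $2$ for each item in a random $1/n$ fraction of $X$ is hardly better than having value $O(\rho(n))$ for every item.

**Utilities.** Fix a player and the reports of the others. Let $S(v)$ be her random bundle when she reports $v$, and let $U(v)$ be her expected utility when $v$ is also her true valuation. Truthfulness says that
$$U(v')\ge U(v)+\mathbf E\big[v'(S(v))-v(S(v))\big]\qquad\text{for all }v,v'\in\mathcal V_c.\tag{4.1}$$
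In particular, $U$ is monotone in the pointwise order. By (4.1), the function $s\mapsto U(sv)$ is convex and Lipschitz, with subgradient $\mathbf E[v(S(sv))]$. This gives the usual envelope formula,
$$U(v)=U(0)+\int_0^1\mathbf E\big[v(S(sv))\big]\,ds.\tag{4.2}$$

**Construction.** Let $f(y)=y^{-\gamma}$ and $\lambda(y)=-f'(y)$. For a large number $\ell$, called a *level*, define
$$t_\ell=e^{3-\ell},\qquad P_\ell(z)=z\,f(2\ell+\ln z),\qquad \phi_\ell(z)=P_\ell(z+t_\ell)-P_\ell(t_\ell).$$
With $y=2\ell+\ln z$, we have
$$P_\ell'(z)=f(y)-\lambda(y),\qquad P_\ell''(z)=-\frac{\lambda(y)}z\Big(1-\frac{\gamma+1}y\Big).\tag{4.3}$$
For $z\ge t_\ell/4$ we have $y\ge\ell$, so $P_\ell$ is increasing, concave and $1$-Lipschitz there. The same holds for $\phi_\ell$ on $[0,\infty)$.

For $t_\ell\le z\le2+t_\ell$ we have $\ell+3\le y\le2\ell+1$. Since $f(y)-2\lambda(y)\ge f(y+3)$ for large $y$,
$$[f(y)-2\lambda(y),\,f(y)]\subseteq I_\ell:=[f(2\ell+6),\,f(\ell+3)].\tag{4.4}$$
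The ratio of the endpoints of $I_\ell$ is $2^{-\gamma}=1-c$. In particular, $\phi_\ell'\in I_\ell$ on $[0,2]$.

The next lemma splits one level into two, in a way that balanced queries cannot detect.

**Lemma 4.2.** *There is a constant $C$ with the following property. Let $\ell$ be large, $0<\delta\le2/\ell$, and $\frac{\delta^2}2(1+\frac C\ell)\le\theta\le\delta^2$. Put $\ell_\pm=\ell\mp\delta+\theta$. For every $\nu>0$, there is a $C^1$ function $H(z_+,z_-)$ on $[0,2]^2$ such that:*

1. *The functions $2\,\partial H/\partial z_\pm$ are nonincreasing in both variables and take values in $I_\ell$.*
2. *If $|z_+-z_-|\le2\nu$, then $H(z_+,z_-)=\phi_\ell\big(\frac{z_++z_-}2\big)$.*
3. *Everywhere, $H(z_+,z_-)\ge\frac12\phi_{\ell_+}(z_+)+\frac12\phi_{\ell_-}(z_-)-2t_\ell-\nu$.*

*Proof.* Write $t=t_\ell$ and use the coordinates
$$z=\frac{z_++z_-}2+t,\qquad d=\frac{z_+-z_-}2,$$
so that $|d|\le z-t$. Let $y=2\ell+\ln z$ and $\lambda=\lambda(y)$. Define
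$$k(r)=\begin{cases}r^2/2,&|r|\le\delta,\\ \delta|r|-\delta^2/2,&|r|>\delta,\end{cases}\qquad\qquad B(z,d)=\lambda\,z\,k(d/z).$$
For $|r|\le1$, each of $|k|$, $|k'|$ and $|rk''|$ is at most $\delta$, and $0\le k''\le1$. Hence, almost everywhere,
$$B_z,\,B_d=O(\delta\lambda),\qquad B_{zz},\,B_{zd}=O(\delta\lambda/z),\qquad 0\le B_{dd}\le\lambda/z.$$
Let $\hat d=\operatorname{sign}(d)\max\{|d|-\nu,0\}$. For a constant $C_1$, set
$$H=P_\ell(z)-P_\ell(t)+\Big(1-\frac{C_1}\ell\Big)B(z,\hat d).$$
Property 2 is immediate.

*Property 1.* Since $B_d(z,0)=0$, the function $H$ has a Lipschitz gradient. By (4.3), almost everywhere,
$$H_{zz}=-\frac\lambda z\big(1+O(1/\ell)\big),\qquad H_{zd}=O\Big(\frac\lambda{z\ell}\Big),\qquad 0\le H_{dd}\le\Big(1-\frac{C_1}\ell\Big)\frac\lambda z.$$
The implied constants do not depend on $C_1$. The second derivatives in the variables $z_\pm$ are $\frac14(H_{zz}\pm2H_{zd}+H_{dd})$ and $\frac14(H_{zz}-H_{dd})$. We fix $C_1$ large enough to make them nonpositive. Also,
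$$2\,\partial H/\partial z_\pm=H_z\pm H_d=f(y)-\lambda(1+O(\delta)),$$
which lies in $I_\ell$ by (4.4).

*Property 3.* Let $r=d/z$, so that $z_\pm+t=z(1\pm r)$. We have
$$\phi_{\ell_\pm}(z_\pm)\le P_{\ell_\pm}(z(1\pm r))+t,\qquad P_\ell(t)\le t,\qquad B(z,\hat d)\ge B(z,d)-\nu.$$
Also $k(r)\ge\delta r-\delta^2/2$ for all $r$. So it suffices to prove, for fixed $z$, that
$$\Psi(r):=\frac{\frac12\sum_\pm P_{\ell_\pm}(z(1\pm r))-P_\ell(z)}{\lambda z}-\Big(1-\frac{C_1}\ell\Big)\Big(\delta r-\frac{\delta^2}2\Big)\le0$$
on the interval $|r|\le1-\frac t{2z}$. This interval contains $[0,2\delta]$, and $\Psi$ is concave on it.

For $r\in[0,2\delta]$, put $e_\pm=2\theta\mp2\delta+\ln(1\pm r)$, which is $O(\delta)$. Then
$$P_{\ell_\pm}(z(1\pm r))=z(1\pm r)\big(f(y)-\lambda e_\pm+O(\lambda\delta^2/\ell)\big),$$
$$\frac12\sum_\pm(1\pm r)e_\pm=2\theta-2\delta r+\frac{r^2}2+O(\delta^4).$$
Therefore
$$\Psi(r)=\delta^2-2\theta-\frac{(r-\delta)^2}2+O(\delta^2/\ell),$$
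with an implied constant that does not depend on $C$.

It follows that $\Psi(\delta)$ exceeds both $\Psi(0)$ and $\Psi(2\delta)$. By concavity, the maximum of $\Psi$ is attained in $[0,2\delta]$. There $\Psi\le-C\delta^2/\ell+O(\delta^2/\ell)$, which is negative for large $C$. $\square$

**The random walk.** Set
$$L=\lceil\ln n+(\gamma+4)\ln\ln n\rceil,\qquad \ell^*=(C+\gamma+10)\ln L,\qquad \delta=1/L,\qquad T=L^4.$$
Let $\theta(\ell)$ be $\frac{\delta^2}2(1+\frac C\ell)$ rounded up to a multiple of $\delta^3$. Call a level *active* if $\ell^*<\ell<L+1$. At active levels,
$$\theta(\ell)\le\frac{\delta^2}2\Big(1+\frac{C+4}\ell\Big)\le\delta^2,$$
so Lemma 4.2 applies.

Consider a walk starting at $\ell_0=L$. From an active level it moves to $\ell_+$ or $\ell_-$, according to a fair random sign. At any other level it stays put. All its levels are multiples of $\delta^3$ in $[\ell^*-1,L+2]$, so there are $O(L^4)$ of them.

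**Lemma 4.3.** *We have $\mathbf E[e^{-\ell_\tau}]\le e^{-L}$ for every $\tau$, and $\Pr[\ell_T\le\ell^*]\ge1/n$.*

*Proof.* The first claim follows from $e^{-\theta}\cosh\delta\le1$.

For the second, let $g(\ell)=e^{-\ell}\ell^{-C-5}$. At an active level $\ell$, put $b=1+\frac{C+5}\ell\le2$. Since $\ln g$ is convex, $g(\ell+s)\ge g(\ell)e^{-bs}$. So in expectation, one step multiplies $g$ by at least
$$e^{-b\theta}\cosh(b\delta)\ge\exp\Big(-b\theta+\frac{b^2\delta^2}2-\frac{b^4\delta^4}{12}\Big)\ge1.$$
Here we used $b\delta^2/2-\theta\ge\delta^2/(2\ell)\ge\delta^3/4$. Thus $\mathbf E[g(\ell_T)]\ge g(L)$.

A walk that is still active at time $T$ has accumulated a drift of at least $L^2/2$. Its $T$ signs must then sum to at least $L^3/4$. By Hoeffding's inequality, this has probability at most $e^{-L^2/32}$. Hence
$$g(L)\le e^{1-\ell^*}\Pr[\ell_T\le\ell^*]+e^{-L^2/32}+g(L+1).$$
Since $g(L+1)\le g(L)/e$, we obtain
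$$\Pr[\ell_T\le\ell^*]\ge\frac{e^{\ell^*}g(L)}{2e}=\frac{L^{\gamma+5}e^{-L}}{2e}\ge\frac1n.\qquad\square$$

**The valuations.** Let every item perform an independent copy of the walk. At time $\tau$, let $X_\ell$ be the class of items at level $\ell$, and define
$$u_\tau(S)=\sum_\ell|X_\ell|\,\phi_\ell\Big(\frac{|S\cap X_\ell|}{|X_\ell|}\Big),$$
omitting empty classes. The marginal values of an item at level $\ell$ are nonincreasing and lie in $I_\ell$. So $u_\tau\in\mathcal V_c$.

**Lemma 4.4.** *For every $\alpha>0$ and $\tau<T$,*
$$\mathbf E[U(\alpha u_{\tau+1})]\le\mathbf E[U(\alpha u_\tau)]+\alpha\cdot O\big(me^{-L}+L^4m^{2/3}\big).$$

*Proof.* The next step of the walk divides each active class $X_\ell$ into $X_\ell^+$ and $X_\ell^-$. We call these sets, together with the inactive classes, *pieces*. We pass through two intermediate valuations.

The valuation $\tilde u$ is defined like $u_{\tau+1}$, but with a separate term for each piece, at its new level. The valuation $\hat u$ is obtained from $u_\tau$ by replacing the term of each active class, of size $N=|X_\ell|$, by
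$$N\,H\Big(\frac{2|S\cap X_\ell^+|}N,\frac{2|S\cap X_\ell^-|}N\Big).$$
Here $H$ comes from Lemma 4.2 with $\nu=m^{2/3}/N$. Both valuations lie in $\mathcal V_c$. For $\hat u$ this follows from property 1 and $H(0,0)=0$.

*From $u_{\tau+1}$ to $\tilde u$.* Let $S=S(\alpha u_{\tau+1})$. Condition on the classes at time $\tau+1$, on the sizes of the pieces, and on the mechanism's coins. This fixes $S$. By symmetry between items, each piece $Y$ is a uniformly random subset, of the given size, of its new class $X'$. Hence
$$\mathbf E\left|\,|S\cap Y|-\frac{|Y|\,|S\cap X'|}{|X'|}\right|\le\sqrt m.$$
Each $\phi_\ell$ is $1$-Lipschitz, so $\mathbf E[u_{\tau+1}(S)-\tilde u(S)]=O(L^4\sqrt m)$. By (4.1),
$$\mathbf E[U(\alpha u_{\tau+1})]\le\mathbf E[U(\alpha\tilde u)]+\alpha\cdot O(L^4\sqrt m).$$

*From $\tilde u$ to $\hat u$.* For $\phi=\phi_{\ell_\pm}$ and $0\le s\le N'$, we have
$$N'\phi(s/N')\le\frac N2\,\phi(2s/N)+|N'-N/2|.$$
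For $N'\le N/2$ this follows from concavity and $\phi(0)=0$. For $N'>N/2$ it follows from monotonicity and $\phi(1)\le1$. Together with property 3, it gives, for all $S$,
$$\tilde u(S)\le\hat u(S)+\sum_{\ell\text{ active}}\Big(2t_\ell|X_\ell|+m^{2/3}+\big||X_\ell^+|-|X_\ell^-|\big|\Big).$$
By Lemma 4.3, the sum has expectation $O(me^{-L}+L^4m^{2/3})$. By (4.1),
$$\mathbf E[U(\alpha\tilde u)]\le\mathbf E[U(\alpha\hat u)]+\alpha\cdot O(me^{-L}+L^4m^{2/3}).$$

*From $\hat u$ to $u_\tau$.* Only this step uses the query bound. Condition on the classes at time $\tau$. Call $S$ *balanced* if $\big||S\cap X_\ell^+|-|S\cap X_\ell^-|\big|\le m^{2/3}$ for every active $\ell$. By property 2, $\hat u=u_\tau$ on balanced sets. By Hoeffding's inequality, a fixed set is unbalanced with probability $O(L^4)\exp(-m^{1/3}/2)$.

For $s\in[0,1]$, run the mechanism with the report $s\alpha u_\tau$. Its queries and its output are independent of the new signs. So, with probability at least $1-1/m$, all its queries to this player are balanced, and so is her bundle. In that case the run with the report $s\alpha\hat u$ and the same coins is identical, and her bundle has the same value under both valuations. Since $\hat u\le m$, formula (4.2) gives
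$$\mathbf E[U(\alpha\hat u)]\le\mathbf E[U(\alpha u_\tau)]+\alpha.$$

Adding the three bounds proves the lemma. $\square$

**Analysis.** We can now prove Theorem 4.1. Put
$$\alpha=\frac2{f(2\ell^*+6)},\qquad \rho_0=\alpha f(L)=O(\rho(n)).$$
By Lemma 4.3, we can subsample the items with $\ell_T\le\ell^*$ to obtain a set $A$ that contains each item independently with probability exactly $1/n$. By (4.4),
$$\alpha u_T(S)\ge2|S\cap A|,\qquad \alpha u_0(S)\le\rho_0|S|.$$
By the choice of $L$, and since $m\ge n^4$,
$$T\big(me^{-L}+L^4m^{2/3}\big)=O\big(f(L)\,m/n\big).$$
Summing Lemma 4.4 over $\tau$ and using the monotonicity of $U$, we obtain
$$\mathbf E_A\big[U(2|\cdot\cap A|)\big]\le U(\rho_0|\cdot|)+O(\rho_0m/n).\tag{4.5}$$
This holds for every player and all fixed reports of the others.

Now let $A_1,\dots,A_n$ be independent copies of $A$, and consider the additive valuations
$$v_i(S)=|S\cap A_i|+\rho_0|S|.$$
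Let $(S_1,\dots,S_n)$ be the mechanism's allocation. Fix $i$ and condition on the sets $A_k$ with $k\ne i$. By (4.1),
$$U(2|\cdot\cap A_i|)\ge U(v_i)+\mathbf E\big[|S_i\cap A_i|-\rho_0|S_i|\big],$$
where the expectation is over the mechanism's coins. By monotonicity, $U(v_i)\ge U(\rho_0|\cdot|)$. Averaging over all the sets and applying (4.5), we get
$$\mathbf E|S_i\cap A_i|\le\rho_0\,\mathbf E|S_i|+O(\rho_0m/n).$$

Since $\sum_i|S_i|\le m$, the expected welfare of the mechanism is $O(\rho_0m)$. On the other hand,
$$\mathbf E[OPT]\ge\mathbf E\Big|\bigcup_iA_i\Big|\ge(1-1/e)\,m.$$
So for some choice of $A_1,\dots,A_n$, the expected welfare is $O(\rho(n))\,OPT$. $\square$
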